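\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\unom}{u_{\mathrm{nom}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\setdef}[2]{\{#1 : #2\}}
\newcommand{\longthmtitle}[1]{\mbox{}\textit{(#1):}}
\newcommand{\demo}{\hfill$\bullet$}
\allowdisplaybreaks

\title{The Price of Continuity in\\ Chance-Constrained Safe Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
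\maketitle

\begin{abstract}
This paper establishes a chance-constrained counterpart of Artstein's theorem for systems that are affine in the input and in $k$ random parameters. Suppose that at each state some input strictly satisfies given Lyapunov and barrier constraints with risk below $\epsilon$. We determine exactly, for every tight ambiguity set and in the worst case over systems, the pointwise risk that a continuous controller must accept, and we attain it with a smooth one. With $n$ states, $m$ inputs, and $\epsilon\le 1/(k+1)$, this risk is at most $\min\{n+1,m+1,k\}\,\epsilon$, and the factor is sharp. For log-concave distributions, and a larger class that includes Cauchy tails, it is at most $\epsilon+4\epsilon^2$ in every dimension when $\epsilon\le 1/4$, and the order $\epsilon^2$ is sharp. Finally, we give an explicit smooth controller built from independent samples. If $m\le n$, it attains the optimal worst-case bound with high confidence, up to any fixed relative error in $\epsilon$, using on the order of $k/\epsilon$ samples up to logarithms and no assumption on the distribution.
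\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ontrol} Lyapunov and barrier functions are useful because they reduce feedback design to a question that can be asked one state at a time. For a control-affine system, if every state admits an input that strictly satisfies the constraints, then a smooth feedback satisfies them too. This principle goes back to Artstein~\cite{ZA:83}. When the model contains random parameters, it is natural to ask instead that every state admit an input satisfying the constraints with probability $1-\epsilon$. This is the definition adopted by Mestres, Long, Atanasov, and Cort\'es~\cite{PM-KL-NA-JC:23}, following~\cite{KL-YY-JC-NA:23}. The admissible inputs then form a nonconvex set, and Artstein's argument breaks down. Those works pass to a convex constraint on the conditional value-at-risk (CVaR), and~\cite{PM-KL-NA-JC:23} studies the feasibility and regularity of the resulting program. Here we address the question underlying that study: how much of the feasibility of the chance constraints can \emph{any} continuous controller retain?

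\subsubsection*{Literature Review}
Smooth controllers for convex constraints are provided by Sontag's formula~\cite{EDS:89}, by weighted centroids~\cite{PO-JC:19,PO-MHC-ADA-JC:26}, and, for second-order cone constraints, by~\cite{PM-JC:24}. The regularity of controllers defined by convex programs is surveyed in~\cite{PM-AA-JC:25}. Topological obstructions to continuous feedback are classical for deterministic stabilization~\cite{RWB:83} and have been obtained for safety in~\cite{MdS-ADA:26}. They do not separate strict pointwise feasibility from feasibility by continuous feedback for control-affine systems with unconstrained inputs, because there the two notions agree. Probabilistic barrier functions in discrete time are studied in~\cite{PM-BW-RKC-ADA:25} through sufficient conditions. The conservatism of the CVaR approximation~\cite{AN-AS:06} is reduced in~\cite{NJ-WX:23,RC-NJ:26}, for one program at a time.

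Our question turns out to concern how far a linear chance constraint is from being convex. For \emph{symmetric} distributions and $\epsilon\le1/2$, convexity is known for uniform distributions on convex bodies~\cite{MM-SR:91}, for log-concave distributions~\cite{CML-XL-MS:05}, and for a class of convex measures with heavier tails~\cite{SGB:10}. Without symmetry it fails, already for the uniform distribution on a triangle, see the survey~\cite{SN-CS-EMW:19}. For general log-concave distributions, the best dimension-free substitute we are aware of is Gr\"unbaum's inequality~\cite{BG:60,LL-SV:07}, which loses a factor $e$ in the risk.

\subsubsection*{Statement of Contributions}
We consider constraints that are affine in the input and in the uncertainty, and measure risk at each state, as in~\cite{PM-KL-NA-JC:23}. Our first contribution is an exact formula for the risk that continuity forces in the worst case over strictly feasible systems. It holds for every tight ambiguity set, including Wasserstein balls. For $\epsilon\le1/(k+1)$, it shows that continuity can multiply the risk by any factor below $\min\{n+1,m+1,k\}$, and by no more. Our second contribution is a sharp inequality for the centroids of hyperplane sections of log-concave and certain heavy-tailed distributions, with no symmetry assumption. For these distributions and $\epsilon\le1/4$, it implies that linear chance constraints are convex up to an additive error $4\epsilon^2$ in the risk. Continuity then costs only a factor $1+O(\epsilon)$, whatever the dimensions. Our final contribution is a smooth controller, given by an explicit integral formula in the samples, that approaches these bounds when $m\le n$ without knowledge of the distribution.

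\section{Preliminaries}
We introduce the notion of risk, the control constraints, and a class of distributions used later.\footnote{We write $[N]=\{1,\dots,N\}$ and use $\norm{\cdot}$ for the Euclidean norm and $\mathbb{B}^d$ for the closed unit ball of $\real^d$. Smooth means infinitely differentiable. The components of $\bxi\in\real^k$ are $\xi_1,\dots,\xi_k$, whereas $\bxi_1,\dots,\bxi_N$ are samples. For a function $\ell$ on $\real^k$, $\Pb(\ell>0)$ abbreviates $\Pb(\setdef{\bxi}{\ell(\bxi)>0})$.}

\subsection{Risk under Distributional Ambiguity}
An \emph{ambiguity set} $\Mc$ is a nonempty set of probability measures on $\real^k$. We always assume that it is tight, i.e., $\sup_{\Pb\in\Mc}\Pb(\norm{\bxi}>b)\to0$ as $b\to\infty$. A single distribution is tight. So is the $1$-Wasserstein ball $\Mc_N^r$ of radius $r$ around the empirical distribution $\hat\Pb_N$ of $N$ samples, because its first moments are bounded.

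For an affine function $\ell:\real^k\to\real$ and $\epsilon\in(0,1)$, let
\begin{align*}
\rho(\ell)&:=\sup_{\Pb\in\Mc}\Pb(\ell>0),\\
\Ac_\epsilon&:=\setdef{\ell \text{ affine}}{\rho(\ell+\gamma)<\epsilon\text{ for some }\gamma>0}.
\end{align*}
We call $\rho(\ell)$ the \emph{risk} of the constraint $\ell\le0$. The set $\Ac_\epsilon$ collects the functions that satisfy the chance constraint strictly. If $\Mc=\{\Pb\}$, then $\ell\in\Ac_\epsilon$ if and only if $\Pb(\ell\ge0)<\epsilon$.

The set $\Ac_\epsilon$ is closed under multiplication by positive scalars. It is also open. Indeed, if $\rho(\ell+\gamma)<\epsilon$, take $b$ with $\sup_{\Pb\in\Mc}\Pb(\norm{\bxi}>b)<\epsilon-\rho(\ell+\gamma)$. Then $\rho(\ell'+\gamma/2)<\epsilon$ whenever $|\ell'-\ell|\le\gamma/2$ on $b\,\mathbb{B}^k$.

\subsection{Chance-Constrained Safety and Stability}
Following~\cite{PM-KL-NA-JC:23}, consider the system
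\begin{align}\label{eq:system}
\dot x=\Big(F(x)+\sum_{j=1}^kW_j(x)\xi_j\Big)\underline u,\qquad \underline u=[1;u],
\end{align}
with $x\in\real^n$ and $u\in\real^m$. A control barrier function (CBF) $h$, with safe set $\{h\ge0\}$, imposes $-\nabla h^T\dot x-\alpha(h)\le0$ for an increasing function $\alpha$ with $\alpha(0)=0$. A control Lyapunov function (CLF) $V$ imposes $\nabla V^T\dot x+\alpha(V)\le0$. Both have the form $G_l\le0$, where
\begin{align}\label{eq:G}
G_l(x,u,\bxi)=\underline u^Tq_l(x)+\underline u^TR_l(x)\bxi,\qquad l\in[M].
\end{align}
We take $q_l$ and $R_l$ continuous on an open set $\Xc\subseteq\real^n$ and let
\begin{align*}
\Uc_\epsilon(x):=\setdef{u\in\real^m}{G_l(x,u,\cdot)\in\Ac_\epsilon\ \ \forall l\in[M]}.
\end{align*}
The constraints are \emph{strictly $\epsilon$-feasible} on $\Xc$ if $\Uc_\epsilon(x)\ne\emptyset$ for all $x\in\Xc$. As in the deterministic theory, a CLF constraint cannot hold strictly at the equilibrium, which is then left out of $\Xc$. The risk of a controller $\kappa:\Xc\to\real^m$ at $x$ is
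\begin{align*}
\rho_\kappa(x):=\max_{l\in[M]}\rho\big(G_l(x,\kappa(x),\cdot)\big).
\end{align*}

\subsection{Convex Measures}\label{sec:convex-measures}
Let $\Cc_k$ be the set of distributions on $\real^k$ with a density $\Phi^{-(k+1)}$, where $\Phi:\real^k\to(0,\infty]$ is convex. These are the $(-1)$-concave measures of~\cite{CB:75} that have a density. The class contains every log-concave density $e^{-\phi}$, since $e^{\phi/(k+1)}$ is convex. It also contains the multivariate Cauchy distribution and the Student distributions with at least one degree of freedom, and it is closed under conditioning on convex sets.

We use two facts. The first is a form of the Borell--Brascamp--Lieb inequality~\cite{CB:75,HJB-EHL:76}: if $\Phi:\real^a\times\real^b\to(0,\infty]$ is convex and $\nu>b$, then
\begin{align}\label{eq:BBL}
w\mapsto\Big(\int_{\real^b}\Phi(w,t)^{-\nu}dt\Big)^{-1/(\nu-b)}\quad\text{is convex}.
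\end{align}
The second is that, for a member of $\Cc_k$, there is $c>0$ with
\begin{align}\label{eq:growth}
\Phi(\bxi)\ge c\,(1+\norm{\bxi})\qquad\forall\bxi\in\real^k.
\end{align}
To see this, take a ball $B$ on which $\Phi\le C$. The convex set $\{\Phi\le2C\}$ contains $B$ and has finite volume. Hence it is bounded, and $\Phi$ grows at least linearly. Moreover, if $\Phi(\bxi)=\delta<C$, then $\Phi\le2\delta$ on $(1-\delta/C)\bxi+(\delta/C)B$. This set has probability at least a constant times $1/\delta$, so $\inf\Phi>0$.

\section{Problem Statement}
Fix $\Mc$, $n,m\ge1$, and $\epsilon\in(0,1)$. Strict $\epsilon$-feasibility provides a controller with risk below $\epsilon$ at every state, but this controller may be discontinuous. We define the \emph{price of continuity}
\begin{align}\label{eq:price}
\Pi_{n,m}(\epsilon):=\sup\ \inf_{\kappa\text{ continuous}}\ \sup_{x\in\Xc}\ \rho_\kappa(x),
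\end{align}
where the outer supremum is over all open sets $\Xc\subseteq\real^n$ and all finite families~\eqref{eq:G} with $m$ inputs that are strictly $\epsilon$-feasible on $\Xc$. A verbatim extension of Artstein's theorem would say that $\Pi_{n,m}(\epsilon)\le\epsilon$. We have three goals: to compute $\Pi_{n,m}(\epsilon)$, to identify distributions for which it is close to $\epsilon$, and to approach it with a smooth controller that uses only samples.

\section{Feasibility Analysis for Continuous Controllers}\label{sec:feasibility}
In this section, we express~\eqref{eq:price} through the quantities
\begin{align}\label{eq:Psi}
\Psi_j(\epsilon):=\sup\setdef{\rho(\ell_1+\dots+\ell_j)}{\ell_1,\dots,\ell_j\in\Ac_\epsilon},
\end{align}
which depend only on the ambiguity set. Since a summand can be rescaled or split in two, $\Psi_j(\epsilon)$ is nondecreasing in $j$ and bounds the risk of every convex combination of at most $j$ elements of $\Ac_\epsilon$. We first construct a constraint that forces continuous controllers to incur the risk of such a combination.

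\begin{lemma}\longthmtitle{Topological obstruction}\label{lem:obstruction}
Let $d\ge1$ and $\delta>0$. There exist $v_0,\dots,v_d\in\real^d$, $\ell_0,\dots,\ell_d\in\Ac_\epsilon$, and a function $\Gamma(y,u,\bxi)$ on $\real^d\times\real^d\times\real^k$, affine in each of its three arguments, such that
\begin{enumerate}
\item[(i)] for each $y\in\real^d$ there is $i$ with $\Gamma(y,v_i,\cdot)\le\ell_i$;
\item[(ii)] for each continuous $\kappa:\mathbb{B}^d\to\real^d$ there is $y\in\mathbb{B}^d$ with $\rho(\Gamma(y,\kappa(y),\cdot))\ge\Psi_{d+1}(\epsilon)-\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\ell_0,\dots,\ell_d\in\Ac_\epsilon$ whose average $\bar\ell$ satisfies $\rho(\bar\ell)\ge\Psi_{d+1}(\epsilon)-\delta/2$. Choose affinely independent $v_0,\dots,v_d$ with $\sum_iv_i=0$. The function that is affine in $u$ and equals $\ell_i(\bxi)$ at $u=v_i$ has the form $\bar\ell(\bxi)+u^Tb(\bxi)$, with $b:\real^k\to\real^d$ affine. By tightness, there is $\Lambda>0$ with $\Pb(\norm{b(\bxi)}>\Lambda)\le\delta/2$ for all $\Pb\in\Mc$. Define
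\begin{align*}
\Gamma(y,u,\bxi):=\bar\ell(\bxi)+u^Tb(\bxi)+\Lambda\,y^Tu.
\end{align*}
For each $y$, some $i$ satisfies $y^Tv_i\le0$, which gives (i).

To show (ii), consider the map sending $y\in\mathbb{B}^d$ to the Euclidean projection of $y+\kappa(y)$ onto $\mathbb{B}^d$. By Brouwer's theorem, it has a fixed point $y$. At this point, either $\kappa(y)=0$, or $\norm{y}=1$ and $\kappa(y)=sy$ with $s>0$. In the first case, $\Gamma(y,\kappa(y),\cdot)=\bar\ell$. In the second,
\begin{align*}
\Gamma(y,\kappa(y),\bxi)=\bar\ell(\bxi)+s\big(y^Tb(\bxi)+\Lambda\big)\ge\bar\ell(\bxi)
\end{align*}
whenever $\norm{b(\bxi)}\le\Lambda$. In both cases the risk is at least $\rho(\bar\ell)-\delta/2$.
\end{proof}

The next result computes the price of continuity. Its first part refines the partition-of-unity argument of~\cite{ZA:83}.

\begin{theorem}\longthmtitle{Chance-constrained Artstein theorem}\label{thm:artstein}
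Let $\Mc$ be a tight ambiguity set, $\epsilon\in(0,1)$, and $d=\min\{n,m\}$. Then
\begin{align*}
\Pi_{n,m}(\epsilon)=\Psi_{d+1}(\epsilon).
\end{align*}
More precisely:
\begin{enumerate}
\item[(i)] If the constraints~\eqref{eq:G} are strictly $\epsilon$-feasible on $\Xc$, there is a smooth $\kappa$ with $\rho_\kappa(x)\le\Psi_{d+1}(\epsilon)$ for all $x\in\Xc$.
\item[(ii)] For each $\delta>0$, there is a polynomial system~\eqref{eq:system} with a single CBF constraint, strictly $\epsilon$-feasible on $\real^n$, such that every continuous $\kappa$ has $\rho_\kappa(x)\ge\Psi_{d+1}(\epsilon)-\delta$ at some $x$ in the safe set.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Since $\Ac_\epsilon$ is open, the sets $O_u=\setdef{x\in\Xc}{u\in\Uc_\epsilon(x)}$, $u\in\real^m$, form an open cover of $\Xc$. The metric space $\Xc$ has covering dimension at most $n$. Hence this cover has a locally finite open refinement $\{O'_a\}$ in which each point lies in at most $n+1$ sets~\cite{RE:78}. Pick $u_a$ with $O'_a\subseteq O_{u_a}$, let $\{\phi_a\}$ be a smooth partition of unity subordinate to $\{O'_a\}$, and set $\kappa=\sum_a\phi_au_a$.

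For each $x$, $\kappa(x)$ is a convex combination of at most $n+1$ points of $\Uc_\epsilon(x)\subseteq\real^m$. By Carath\'eodory's theorem, $d+1$ of them suffice. As $G_l$ is affine in $u$, each $G_l(x,\kappa(x),\cdot)$ is a convex combination of at most $d+1$ elements of $\Ac_\epsilon$.

(ii) Take $\Gamma$ from Lemma~\ref{lem:obstruction}, and let $x'$ and $u'$ be the first $d$ components of $x$ and $u$. Let $h(x)=x_1+1$, let $\alpha$ be the identity, and consider
\begin{align*}
\dot x_1=-h(x)-\Gamma(x',u',\bxi),\qquad\dot x_2=\dots=\dot x_n=0.
\end{align*}
This system has the form~\eqref{eq:system}, and its CBF constraint is $\Gamma(x',u',\bxi)\le0$. The constraint is strictly $\epsilon$-feasible by Lemma~\ref{lem:obstruction}(i). The safe set contains $\mathbb{B}^d\times\{0\}$. The claim follows by applying Lemma~\ref{lem:obstruction}(ii) to the first $d$ components of $\kappa$ restricted to this ball.
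\end{proof}

The obstruction does not stem from a poor choice of CBF or CLF. With one more state, it appears in the closed-loop trajectories themselves.

\begin{proposition}\longthmtitle{Closed-loop gap between continuous and discontinuous controllers}\label{prop:closed-loop}
Let $\Mc=\{\Pb\}$, $d\ge1$, and $\delta>0$, and let $\bxi\sim\Pb$ be constant in time. There is a polynomial system~\eqref{eq:system} with $d+1$ states and $d$ inputs such that
\begin{enumerate}
\item[(i)] under a controller with finitely many values, for each initial state in $\mathbb{B}^{d+1}$, the solution stays in $\mathbb{B}^{d+1}$ and converges to the origin with probability greater than $1-\epsilon$;
\item[(ii)] under any controller continuous on $\real^{d+1}\setminus\{0\}$, there is an initial state in $\mathbb{B}^{d+1}$ from which, with probability at least $\Psi_{d+1}(\epsilon)-\delta$, all solutions leave $\mathbb{B}^{d+1}$ and never return.
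\end{enumerate}
\end{proposition}
\begin{proof}
Write $x=(x_0,\tilde x)\in\real\times\real^d$ and let $y(x)=2x_0\tilde x/\norm{x}^2$. With $\Gamma$ from Lemma~\ref{lem:obstruction}, consider
\begin{align*}
\dot x=\norm{x}^2\,\Gamma(y(x),u,\bxi)\,x.
\end{align*}
The right-hand side is polynomial because $\Gamma$ is affine in $y$. Rays from the origin are invariant, and $y$ is constant on each.

For (i), apply on each ray an input $v_i$ given by Lemma~\ref{lem:obstruction}(i). Then $\frac{d}{dt}\norm{x}\le\ell_i(\bxi)\norm{x}^3$, and $\Pb(\ell_i<0)>1-\epsilon$.

For (ii), define a continuous map $y\mapsto x(y)$ on $\mathbb{B}^d$ by
\begin{align*}
x_0=\Big(\frac{1+\sqrt{1-\norm{y}^2}}{2}\Big)^{1/2},\qquad\tilde x=\frac{y}{2x_0}.
\end{align*}
It satisfies $\norm{x(y)}=1$ and $y(x(y))=y$. Lemma~\ref{lem:obstruction}(ii), applied to $y\mapsto\kappa(x(y))$, gives a unit vector $x^*$ at which $\frac{d}{dt}\norm{x}>0$ with probability at least $\Psi_{d+1}(\epsilon)-\delta$. In that event, solutions from $x^*$ leave the ball. They could only return through $x^*$, where the vector field points outward.
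\end{proof}

We now evaluate the price for the worst ambiguity sets. The use of Helly's theorem below is the same as in the classical proof of the centerpoint theorem.

\begin{proposition}\longthmtitle{Sharp distribution-free bound}\label{prop:worst}
Let $0<\epsilon\le\frac1{k+1}$. For every tight $\Mc$ and every $j\ge1$, $\Psi_j(\epsilon)\le\min\{j,k\}\,\epsilon$. Consequently,
\begin{align}\label{eq:worst}
\Pi_{n,m}(\epsilon)\le\min\{n+1,\,m+1,\,k\}\,\epsilon .
\end{align}
The right-hand side is the supremum of $\Pi_{n,m}(\epsilon)$ over single distributions, and also over Wasserstein balls $\Mc_N^r$ with $r>0$.
\end{proposition}
\begin{proof}
Let $\ell=\ell_1+\dots+\ell_j$ with $\ell_i\in\Ac_\epsilon$. Since $\{\ell>0\}\subseteq\bigcup_i\{\ell_i>0\}$, we have $\rho(\ell)\le j\epsilon$. Since $(k+1)\epsilon\le1$, any $k+1$ or fewer of the sets $\{\ell_i\le0\}$ have a common point. By Helly's theorem, the polyhedron $\bigcap_i\{\ell_i\le0\}$ is nonempty. The function $\ell$ is nonpositive on it and so attains its maximum there, say at $\bxi^*$. By linear programming duality and Carath\'eodory's theorem for cones, $\nabla\ell=\sum_{i\in I}\lambda_i\nabla\ell_i$, where $|I|\le k$, $\lambda_i>0$, and $\ell_i(\bxi^*)=0$ for $i\in I$. Thus $\ell-\sum_{i\in I}\lambda_i\ell_i$ is the constant $\ell(\bxi^*)\le0$. It follows that $\{\ell>0\}\subseteq\bigcup_{i\in I}\{\ell_i>0\}$ and $\rho(\ell)\le k\epsilon$. Theorem~\ref{thm:artstein} now gives~\eqref{eq:worst}.

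For sharpness, let $J=\min\{j,k\}$ and take a rational $p\in(0,\epsilon)$. Let $\hat\Pb_N$ put mass $p$ on each of the first $J$ coordinate vectors and the remaining mass on the origin. Let $\ell_i(\bxi)=2J\xi_i-1$ for $i\in[J]$. Moving mass from $\{\xi_i=0\}$ to $\{\xi_i>\frac1{4J}\}$ costs at least $\frac1{4J}$ per unit. Hence $\rho(\ell_i+\frac12)\le p+4Jr$ for $\Mc=\Mc_N^r$, and $\ell_i\in\Ac_\epsilon$ whenever $0\le r<(\epsilon-p)/(4J)$. The sum of the $\ell_i$ is positive at all $J$ coordinate vectors, so $\Psi_j(\epsilon)\ge Jp$. The result follows by letting $p\uparrow\epsilon$.
\end{proof}

\begin{remark}\longthmtitle{Continuity and convexity}
With one state, one input, and two parameters, continuity can already come arbitrarily close to doubling the risk, so Artstein's theorem does not extend verbatim. On the other hand, replacing $\Uc_\epsilon(x)$ by its convex hull raises the risk to at most $\Psi_{m+1}(\epsilon)$. When $m\le n$, Theorem~\ref{thm:artstein} therefore says that no continuous design has a better worst-case guarantee than this convexification, for any ambiguity set. \demo
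\end{remark}

\section{Dimension-Free Analysis}\label{sec:dimension-free}
The distributions that make~\eqref{eq:worst} sharp have many separate modes. In this section, we show that the dimensions play no role for the class $\Cc_k$. We start with an inequality in the plane.

\begin{lemma}\longthmtitle{Half-planes through the midpoint of a chord}\label{lem:planar}
Let $K\subset\real^2$ be compact and convex, with nonempty interior. Suppose that a chord cuts off a fraction $p\in(0,1)$ of its area. Then every half-plane whose boundary passes through the midpoint of the chord contains at least a fraction $p(1-p)$ of the area.
\end{lemma}
\begin{proof}
The claim is clear if the boundary of the half-plane $H$ contains the chord. Otherwise, $H$ contains exactly one endpoint $E$ of the chord. The midpoint $O$ is interior to $K$, so a supporting line at the other endpoint is transversal to the chord. We can thus choose affine coordinates $(y,s)$ in which
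\begin{align*}
O=(0,0),\quad E=(1,0),\quad K\subseteq\{y\ge-1\},
\end{align*}
and $H=\{y\ge ts\}$ for some $t\in\real$. The boundary of $H$ meets the boundary of $K$ at points $P_+=(ts_+,s_+)$ and $P_-=(-ts_-,-s_-)$, with $s_\pm>0$.

Let $D_\pm$ and $C_\pm$ be the areas of the parts of $K\cap\{\pm s>0\}$ inside and outside $H$, respectively. Set $A_\pm=D_\pm+C_\pm$ and $D=D_++D_-$. We must show that $D(A_++A_-)\ge A_+A_-$. This is immediate if $D\ge\min\{A_+,A_-\}$. We therefore assume
\begin{align}\label{eq:positive}
\begin{aligned}
A_+-D&=C_+-D_->0,\\
A_--D&=C_--D_+>0,
\end{aligned}
\end{align}
and prove the equivalent inequality
\begin{align}\label{eq:goal}
(A_+-D)(A_--D)\le D^2.
\end{align}

We first claim that $ts_+<1$. If not, the point $Q=(1,1/t)$ lies on the segment $OP_+$, so the triangle $OEQ$ has area at most $D_+$. The region with area $C_-$ lies in $\{s<0,\ -1\le y<ts\}$, whose reflection through $O$ lies in that triangle. Hence $C_-\le D_+$, contradicting~\eqref{eq:positive}. By symmetry, $-ts_-<1$.

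The rays from $E$ through $P_\pm$ therefore meet the line $y=-1$, at the points $(-1,\pm a_\pm)$ with
\begin{align*}
a_+=\frac{2s_+}{1-ts_+},\qquad a_-=\frac{2s_-}{1+ts_-}.
\end{align*}
Let $T_\pm$ be the triangle with vertices $E$, $(-1,0)$, and $(-1,\pm a_\pm)$, which has area $a_\pm$. The triangle $OEP_\pm$ has area $s_\pm/2$ and lies in $T_\pm\cap K\cap H$. If $Z\in K\setminus H$ has $\pm s>0$, then by convexity the segment $ZE$ crosses the segment $OP_\pm$. Since $Z$ also has $y\ge-1$, it lies in $T_\pm$. Consequently,
\begin{align*}
D_\pm\ge s_\pm/2,\qquad C_\pm\le a_\pm-s_\pm/2 .
\end{align*}
With $D_0=(s_++s_-)/2$, this gives $D\ge D_0$ and $0<A_\pm-D\le a_\pm-D_0$. Finally,
\begin{align*}
\frac1{a_+}+\frac1{a_-}=\frac1{2s_+}+\frac1{2s_-}\ge\frac1{D_0},
\end{align*}
which is equivalent to $(a_+-D_0)(a_--D_0)\le D_0^2$. This proves~\eqref{eq:goal}.
\end{proof}

Next, we lift this inequality to all dimensions and all of $\Cc_k$. Centroids of sections are a classical tool in the study of floating bodies~\cite{SN-CS-EMW:19}. The convex body used in the proof is due to Ball~\cite{KB:88} for log-concave densities and to Bobkov~\cite{SGB:10} for convex measures. We verify its convexity with a known argument, cf.~\cite{DCE-MF-GP-PP:15}.

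\begin{theorem}\longthmtitle{Half-spaces through the centroid of a section}\label{thm:centroid}
Let $\Pb\in\Cc_k$ have density $f=\Phi^{-(k+1)}$, and let $\ell$ be affine with $p=\Pb(\ell>0)\in(0,1)$. Let $z$ be the centroid of the restriction of $f$ to the hyperplane $\{\ell=0\}$. Then every affine $\ell'$ with $\ell'(z)\ge0$ satisfies
\begin{align}\label{eq:centroid}
\Pb(\ell'\ge0)\ge p(1-p).
\end{align}
For $k=2$ and each $p$, equality is attained by the uniform distribution on a triangle.
\end{theorem}
\begin{proof}
The hyperplane meets the interior of the convex set $\{f>0\}$. Together with~\eqref{eq:growth}, this shows that $z$ is well defined. By subtracting a nonnegative constant from $\ell'$, we may assume $\ell'(z)=0$. If $\ell'$ is a multiple of $\ell$, the left-hand side of~\eqref{eq:centroid} is $p$, $1-p$, or $1$, and we are done.

Otherwise, $(y,s)=(\ell'(\bxi),\ell(\bxi))$ has a density on $\real^2$, defined at every point by integrating $f$ over a $(k-2)$-dimensional fiber. These integrals are finite by~\eqref{eq:growth}. By~\eqref{eq:BBL} with $\nu=k+1$ and $b=k-2$, or directly if $k=2$, the density equals $\Theta^{-3}$ for a convex $\Theta:\real^2\to(0,\infty]$. Fubini's theorem on $\{\ell=0\}$ and $\ell'(z)=0$ give
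\begin{align}\label{eq:balance}
\int_{\real}y\,\Theta(y,0)^{-3}dy=0.
\end{align}
The line $s=0$ meets the interior of $\{\Theta<\infty\}$, so~\eqref{eq:balance} places the origin in that interior. Set $g(0)=0$ and, for $w\ne0$,
\begin{align*}
g(w)&:=\Big(2\int_0^\infty\tau\,\Theta(\tau w)^{-3}d\tau\Big)^{-1/2}\\
&\phantom{:}=\Big(2\int_0^\infty\big(t\,\Theta(w/t)\big)^{-3}dt\Big)^{-1/2},
\end{align*}
where we substituted $\tau=1/t$. The integral is positive, and it is finite by~\eqref{eq:growth} applied to $\Theta$. The function $g$ is positively homogeneous of degree one. Since $t\,\Theta(w/t)$ is jointly convex for $t>0$, $g$ is convex by~\eqref{eq:BBL} with $\nu=3$ and $b=1$. Hence $K=\{g\le1\}$ is compact and convex, with the origin in its interior.

In polar coordinates, both the area of $K\cap S$ and the probability that $(y,s)\in S$ equal the integral of $\frac12g^{-2}$ over the unit vectors of $S$, for every sector $S$ with apex at the origin. Thus $K$ has unit area, and the line $s=0$ cuts off a fraction $p$ of it. Moreover,~\eqref{eq:balance} says that $g(1,0)=g(-1,0)$, so the origin is the midpoint of this chord. Lemma~\ref{lem:planar}, applied to $\{y\ge0\}$, yields~\eqref{eq:centroid}.

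For equality, take the triangle with vertices $(0,0)$, $(1,0)$, and $(0,1)$, and the chord from $(0,0)$ to $(p,1-p)$. The line through $(p,0)$ and $(0,1-p)$ contains the midpoint of the chord and cuts off a fraction $p(1-p)$ of the area.
\end{proof}

\begin{theorem}\longthmtitle{Dimension-free price of continuity}\label{thm:dimension-free}
Let $\Mc\subseteq\Cc_k$ be a tight ambiguity set, for instance a single log-concave density, and let $0<\epsilon\le\frac14$. Then every function in the convex hull of $\Ac_\epsilon$ has risk at most
\begin{align*}
\psi(\epsilon):=\frac{1-\sqrt{1-4\epsilon}}{2}\le\epsilon+4\epsilon^2 .
\end{align*}
Consequently, for all $n$, $m$, $k$, and $M$, strictly $\epsilon$-feasible constraints admit a smooth controller with $\rho_\kappa\le\psi(\epsilon)$ on $\Xc$.
\end{theorem}
\begin{proof}
Write $\psi=\psi(\epsilon)$. We have $\psi(1-\psi)=\epsilon$ and $\psi\le\frac12$. Hence $\psi\le2\epsilon$ and $\psi=\epsilon+\psi^2\le\epsilon+4\epsilon^2$.

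Let $\ell$ be a convex combination of $\ell_1,\dots,\ell_j\in\Ac_\epsilon$, and suppose that $\Pb(\ell>0)>\psi$ for some $\Pb\in\Mc$. If $\ell$ is not constant, there is $c>0$ such that $\tilde\ell=\ell-c$ satisfies $\Pb(\tilde\ell>0)=\psi$. If $\ell$ is constant, it is positive, and we take any affine $\tilde\ell$ with $\Pb(\tilde\ell>0)=\psi$. Let $z$ be the point that Theorem~\ref{thm:centroid} associates with $\tilde\ell$. In both cases $\ell(z)>0$, so $\ell_i(z)>0$ for some $i$. Then $\Pb(\ell_i\ge0)\ge\psi(1-\psi)=\epsilon$, which contradicts $\ell_i\in\Ac_\epsilon$. Thus $\Psi_j(\epsilon)\le\psi$ for all $j$, and Theorem~\ref{thm:artstein}(i) provides the controller.
\end{proof}

The next result shows that the quadratic term is necessary, and that the exponent defining $\Cc_k$ cannot be lowered.

\begin{proposition}\longthmtitle{Sharpness of the dimension-free bound}\label{prop:sharp}
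Let $k=2$ and $n,m\ge1$.
\begin{enumerate}
\item[(i)] For the uniform distribution on a triangle and $0<\epsilon\le\frac14$, $\Pi_{n,m}(\epsilon)\ge\epsilon+\epsilon^2/5$.
\item[(ii)] For each $a\in(0,1)$, there is a density $\Phi^{-(k+a)}$ with $\Phi$ convex for which
\begin{align*}
\liminf_{\epsilon\to0}\Pi_{n,m}(\epsilon)/\epsilon\ge(1+a)2^{-a}>1.
\end{align*}
\end{enumerate}
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:artstein}, it suffices to bound $\Psi_2(\epsilon)$ from below.

(i) Let $\lambda_0,\lambda_1,\lambda_2$ be the barycentric coordinates of the triangle. For $p\in(0,\epsilon)$ and $i=1,2$, let $\ell_i=p\lambda_i-(1-p)\lambda_0$. Then $\Pb(\ell_i\ge0)=p$, whereas
\begin{align*}
\Pb(\ell_1+\ell_2>0)=\Pb\Big(\lambda_0<\frac p{2-p}\Big)=p+\frac{p^2(1-p)}{(2-p)^2}.
\end{align*}
Here we used $\Pb(\lambda_0<t)=2t-t^2$. Let $p\uparrow\epsilon$ and note that $(1-\epsilon)/(2-\epsilon)^2\ge\frac15$.

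(ii) Take the density $a(a+1)(1+\xi_1+\xi_2)^{-2-a}$ on the positive quadrant, and $\ell_i=\xi_i-t$ with $t>0$. Integration gives $\Pb(\ell_i\ge0)=(1+t)^{-a}$ and
\begin{align*}
\Pb(\ell_1+\ell_2>0)=(1+a)(1+2t)^{-a}-a(1+2t)^{-1-a}.
\end{align*}
The ratio of the second probability to the first tends to $(1+a)2^{-a}$ as $t\to\infty$. This exceeds one by strict convexity of $a\mapsto2^a$.
\end{proof}

\begin{remark}\longthmtitle{Mixtures}
If $\Pb=\sum_{i=1}^Jw_i\Pb_i$ is a mixture of distributions in $\Cc_k$, then $\Pi_{n,m}(\epsilon)\le4J\epsilon$ in all dimensions. Indeed, $\Pb(\ell\ge0)<\epsilon$ implies $\Pb_i(\ell\ge0)<\epsilon/w_i$. A component with $w_i\ge4\epsilon$ thus contributes at most $w_i\psi(\epsilon/w_i)\le2\epsilon$ to~\eqref{eq:Psi}, and any other contributes at most $w_i<4\epsilon$. Table~\ref{tab:summary} collects our bounds. \demo
\end{remark}

\begin{table}[t]
\centering
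\caption{Upper bounds on the price of continuity $\Pi_{n,m}(\epsilon)$.}\label{tab:summary}
\begin{tabular}{|c|c|c|}
\hline
Ambiguity set & Bound & Sharpness\\
\hline\hline
Any tight & $\Psi_{\min\{n,m\}+1}(\epsilon)$ & Equality\\
\hline
Any tight, $\epsilon\le\frac1{k+1}$ & $\min\{n\!+\!1,m\!+\!1,k\}\epsilon$ & Best factor\\
\hline
Within $\Cc_k$, $\epsilon\le\frac14$ & $\epsilon+4\epsilon^2$ & Order $\epsilon^2$\\
\hline
Mixture of $J$ in $\Cc_k$ & $4J\epsilon$ & Not claimed\\
\hline
\end{tabular}
\end{table}

\section{Regularity Analysis of a Sample-Based Controller}\label{sec:formula}
The controller in Theorem~\ref{thm:artstein} is not explicit. In this section, we give a formula that uses only independent samples $\bxi_1,\dots,\bxi_N$ from an unknown distribution $\Pb^*$. The symbols $\rho$, $\Ac_\epsilon$, $\Uc_\epsilon$, and $\Psi_j$ now refer to $\Mc=\{\Pb^*\}$. We adapt the weighted centroids of~\cite{PO-JC:19,PO-MHC-ADA-JC:26} to a nonconvex set of inputs.

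Fix a nominal controller $\unom$, a parameter $\mu>0$, and $\eta\in(0,1]$ with $(1+\eta)^2\epsilon<1$. Let $\hat\epsilon=(1+\eta)\epsilon$ and $s=\lceil\hat\epsilon N\rceil-1$. Let $\chi(t)=e^{-1/t}$ for $t>0$ and $\chi(t)=0$ otherwise. Define
\begin{align}
\omega(x,u)&:=\prod_{l=1}^M\ \sum_{\substack{I\subseteq[N]\\|I|=N-s}}\ \prod_{i\in I}\chi\big(-G_l(x,u,\bxi_i)\big),\notag\\
\kappa_N(x)&:=\frac{\int_{\real^m}u\;\omega(x,u)\,e^{-\norm{u-\unom(x)}^2/\mu}\,du}{\int_{\real^m}\omega(x,u)\,e^{-\norm{u-\unom(x)}^2/\mu}\,du}.\label{eq:formula}
\end{align}
Let $\Xc_N\subseteq\Xc$ be the set where the denominator is positive.

\begin{theorem}\longthmtitle{Universal formula from samples}\label{thm:formula}
Let $q_l$, $R_l$, and $\unom$ be smooth on $\Xc$. Then $\Xc_N$ is open and $\kappa_N$ is smooth on it. Let $\Pb^*$ be any distribution on $\real^k$, let $\bar\epsilon\in(0,1)$, and suppose
\begin{align}\label{eq:N}
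N\ge\frac{8}{\eta^2\epsilon}\Big((k+1)\log(2N+1)+\log\frac8{\bar\epsilon}\Big).
\end{align}
With probability at least $1-\bar\epsilon$, the following hold simultaneously for all $x\in\Xc$ and $\mu>0$:
\begin{enumerate}
\item[(i)] if $\Uc_\epsilon(x)\ne\emptyset$, then $x\in\Xc_N$;
\item[(ii)] if $x\in\Xc_N$, then $\rho_{\kappa_N}(x)\le\Psi_{m+1}\big((1+\eta)^2\epsilon\big)$;
\item[(iii)] for each $u\in\Uc_\epsilon(x)$,
\begin{align*}
\limsup_{\mu\to0}\norm{\kappa_N(x)-\unom(x)}\le\norm{u-\unom(x)}.
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
The function $\omega$ is smooth, bounded, and nonnegative. It is positive exactly when, for each $l$, at most $s$ samples have $G_l\ge0$. Hence $\omega(x,\cdot)$ is positive exactly on the open set
\begin{align*}
S(x)=\setdef{u}{\hat\Pb_N(G_l(x,u,\cdot)\ge0)<\hat\epsilon\ \ \forall l\in[M]},
\end{align*}
and $\Xc_N=\setdef{x}{S(x)\ne\emptyset}$ is open. All derivatives of $\chi$ are bounded. Locally in $x$, each $x$-derivative of the integrands in~\eqref{eq:formula} is therefore dominated by a polynomial in $u$ times a fixed Gaussian. Differentiation under the integral shows that $\kappa_N$ is smooth.

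The sets $H=\{\ell\ge0\}$ with $\ell$ affine form a class of VC dimension $k+1$. The two relative deviation bounds of Vapnik and Chervonenkis~\cite[Theorem 5.1]{SB-OB-GL:05}, combined with Sauer's lemma, state that with probability at least $1-\bar\epsilon$ all such sets satisfy
\begin{gather*}
|\Pb^*(H)-\hat\Pb_N(H)|^2\le\Delta\max\{\Pb^*(H),\hat\Pb_N(H)\},\\
\Delta=\frac4N\Big((k+1)\log(2N+1)+\log\frac8{\bar\epsilon}\Big).
\end{gather*}
We work on this event. By~\eqref{eq:N}, $\Delta\le\eta^2\hat\epsilon/(1+\eta)^2$. So if the larger of the two probabilities is at least $\hat\epsilon$, the smaller is at least the larger divided by $1+\eta$. This yields
\begin{align}\label{eq:sandwich}
\Uc_\epsilon(x)\subseteq S(x)\subseteq\Uc_{(1+\eta)^2\epsilon}(x)\qquad\forall x\in\Xc.
\end{align}
The first inclusion proves (i).

For (ii), note that $\kappa_N(x)$ is the mean of a probability measure on $S(x)$. It lies in the convex hull of $S(x)$. Otherwise, since that hull is open, some affine function would be positive on $S(x)$ and vanish at the mean. By Carath\'eodory's theorem and~\eqref{eq:sandwich}, each $G_l(x,\kappa_N(x),\cdot)$ is a convex combination of at most $m+1$ elements of $\Ac_{(1+\eta)^2\epsilon}$, and (ii) follows.

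For (iii), let $D=\norm{u-\unom(x)}$ and $\delta>0$. Since $\omega(x,u)>0$, the denominator of~\eqref{eq:formula} is at least $c\,e^{-(D+\delta)^2/\mu}$, with $c>0$ independent of $\mu$. For $\mu\le1$, the integral of
\begin{align*}
\norm{v-\unom(x)}\,\omega(x,v)\,e^{-\norm{v-\unom(x)}^2/\mu}
\end{align*}
over $\norm{v-\unom(x)}>D+2\delta$ is at most $Ce^{-(D+2\delta)^2/\mu}$, with $C$ independent of $\mu$. Hence the limit superior is at most $D+2\delta$, and $\delta$ is arbitrary.
\end{proof}

Since $\kappa_N$ is smooth, for every $\bxi$ the closed-loop solutions exist and are unique while they remain in $\Xc_N$. When $m\le n$, Theorem~\ref{thm:artstein}(ii) shows that the bound in (ii) could not be replaced by any number below $\Psi_{m+1}(\epsilon)$ for any continuous controller, even one designed with knowledge of $\Pb^*$. If $\Pb^*$ happens to lie in $\Cc_k$ and $(1+\eta)^2\epsilon\le\frac14$, the same formula has risk at most $\psi((1+\eta)^2\epsilon)$.

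\begin{remark}\longthmtitle{Number of samples and computational cost}
The feasibility certificate in~\cite[Proposition IV.4]{PM-KL-NA-JC:23} assumes light tails and, for a fixed slack, calls for on the order of $\epsilon^{-\max\{k,2\}}$ samples. For fixed $\eta$, condition~\eqref{eq:N} is linear in $k/\epsilon$ up to logarithms, and it involves neither tails nor slack. The sums in $\omega$ are elementary symmetric polynomials, so the usual recursion evaluates $\omega$ from the values of $G_l$ in $\mathcal O(MN(s+1))$ operations. However,~\eqref{eq:formula} requires integration over $\real^m$, and we make no claim of efficiency when $m$ is large. \demo
\end{remark}

\begin{remark}\longthmtitle{Meaning of the guarantees}
Our upper bounds control the probability of violating each constraint at each state, which is the specification in~\cite{PM-KL-NA-JC:23}. By themselves, they do not bound the probability that a violation occurs somewhere along a trajectory. \demo
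\end{remark}

\section{Examples}
In this section, we compare~\eqref{eq:formula} with the CVaR-based program of~\cite{PM-KL-NA-JC:23} on examples that can be solved by hand.

We first consider feasibility, for the constraint $G=1+\xi u$ with an uncertain scalar gain. Let $\xi=-1$ with probability $1-p$ and $\xi=(1-p)/p$ with probability $p$. The input $u=2$ is strictly $\epsilon$-feasible for every $\epsilon>p$, so Theorem~\ref{thm:formula} applies. Yet $G$ has mean $1$ for all $u$. Since CVaR dominates the mean, the CVaR constraint is infeasible at every level whenever the ambiguity set contains $\Pb^*$, however small $p$ is.

A gap persists for log-concave distributions. Let $\xi+c$ be standard exponential, with $c>1$. Taking $u$ large shows that the constraint is strictly $\epsilon$-feasible for every $\epsilon>e^{-c}$. For $u>0$, the CVaR of $G$ at level $\epsilon$ is $1+u(1+\log(1/\epsilon)-c)$, and for $u\le0$ the mean of $G$ is positive. The CVaR constraint is thus feasible only if $\epsilon>e\cdot e^{-c}$.

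We next consider regularity. Let $N=1$, $\bxi_1=0$, $r=\epsilon$, $\unom=(-1,0)$, and
\begin{align*}
G(x,u,\bxi)=-u_1-u_2+(u_1-u_2)\xi_1+2x\,\xi_2,\quad x\in\real.
\end{align*}
The constraint of~\cite{PM-KL-NA-JC:23} becomes $\sqrt{(u_1-u_2)^2+4x^2}\le u_1+u_2$, i.e., $u_1,u_2\ge0$ and $u_1u_2\ge x^2$. It is strictly feasible for all $x$. The input closest to $\unom$ is $0$ at $x=0$. For $x\ne0$, the optimality conditions are $u_1u_2=x^2$ and $u_2^2=u_1(u_1+1)$, which give $u_2\ge|x|^{2/3}$. This controller is not point-Lipschitz at the origin, so~\cite[Proposition V.1]{PM-KL-NA-JC:23} needs an additional hypothesis when the solution lies at the apex of the cone. The exponent $2/3$ is a known phenomenon in semidefinite programming~\cite[Chapter 4]{JFB-AS:00}. By Theorem~\ref{thm:formula}, no such singularity occurs for $\kappa_N$ on $\Xc_N$.

\section{Conclusions}
We determined the worst-case pointwise risk that continuous controllers must accept under strictly feasible chance constraints that are affine in the input and the uncertainty. For small $\epsilon$, the sharp distribution-free factor is $\min\{n+1,m+1,k\}$, whereas log-concave distributions incur only an additive loss of order $\epsilon^2$ in any dimension. An explicit smooth controller approaches these guarantees from samples when $m\le n$. Two questions remain open here. One is the best coefficient of $\epsilon^2$ as $\epsilon\to0$ for log-concave distributions, which our proofs place between $1/4$ and $1$. The other is whether a smooth controller with the guarantee of Theorem~\ref{thm:dimension-free} can be evaluated in time polynomial in all the dimensions.

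\end{document}
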